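# Making Change with ToyDown: How Well Can Noisy Counts Balance Districts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Districts are balanced on published counts, and under differential privacy those counts are noisy. We ask how well the *true* populations can be balanced if the geographic hierarchy is designed for that purpose. We answer this for a fixed number of contiguous districts on a square grid of $N$ blocks, each with between one and a constant number of residents, under pure $\varepsilon$-differential privacy with $N^{-1/8}\le\varepsilon\le1$. For compact districts, the ToyDown algorithm of Cohen, Duchin, Matthews, and Suwal, run on a random four-level hierarchy, permits a deviation of $O(\sqrt{\log\log N}/\varepsilon)$ with probability $0.9$. No release made of linear measurements and data-independent noise achieves a smaller order, however it is post-processed. More generally, if each district may have $\lambda\sqrt N$ cut edges, with $4\le\lambda\le\sqrt N$, the optimal deviation for such releases has order $\varepsilon^{-1}\sqrt{\log(\log N/\log\lambda)}$. For unrestricted private mechanisms it has order $1/\varepsilon$.

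## 1 Introduction

The Census Bureau protects respondents by adding noise to counts on a nested hierarchy of geographic units [2]. Those who draw districts must then equalize populations that they cannot see exactly. Cohen, Duchin, Matthews, and Suwal [6] studied the consequences through a model called ToyDown. They showed that, under an equal budget split, the error variance of a fixed district is governed by its *fragmentation*, which measures how badly it splits the units of the hierarchy.

A line-drawer, however, does not need an accurate count for every district. It is enough to find one acceptable plan whose true populations are nearly equal. This suggests a question that we have not seen asked: **over all hierarchies, and all ways of drawing lines from the published counts, how small can the true population deviation be?**

We answer it on a square grid of $N$ blocks with populations between $1$ and $B$, to be divided into $k$ contiguous districts. The parameters $B$ and $k$ are fixed, privacy is pure with $N^{-1/8}\le\varepsilon\le1$, and we ask for success probability $0.9$ on each dataset.

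**Hierarchy design.** Exact balance is a problem of making change. A homogeneous hierarchy offers one denomination per level, and the hierarchically greedy districts of [6] have error of order $\log^{3/2}N/\varepsilon$ on a quadtree. We instead supply many tracts of random, widely varying sizes. A line-drawer can then close the gap to the ideal population with $O(\log\log N)$ tracts. This gives compact plans with deviation $O(\sqrt{\log\log N}/\varepsilon)$.

**Optimality.** The iterated logarithm cannot be removed. We prove a matching lower bound for every *linear release*, meaning linear measurements plus noise, both chosen independently of the data. The line-drawer may use any algorithm at all.

**The price of compactness.** If districts may have $\lambda\sqrt N$ cut edges, the optimal deviation for linear releases has order $\varepsilon^{-1}\sqrt{\log(\log N/\log\lambda)}$, and ToyDown attains it throughout the range $4\le\lambda\le\sqrt N$. A mechanism that selects the plan directly achieves order $1/\varepsilon$ at every such $\lambda$. So the extra factor arises from requiring both compact districts and a release whose measurements are fixed in advance.

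These results are asymptotic, and the constants in our construction are large. They identify the limits of the method and are not a proposal for a production hierarchy.

## 2 Background on balance and private counts

### 2.1 Population balance under disclosure avoidance

Kenny et al. [12] and Cianfarani and Cohen [5] study empirically how Census noise affects compliance with One Person, One Vote. The Bureau adjusts its hierarchy to improve accuracy for geographic entities known in advance [7]. The closest theoretical work is [6], whose error formula we use. It analyzes districts chosen independently of the noise. Our districts depend on the noise, and our lower bound ranges over all hierarchies.

### 2.2 Prefix counts and quantiles

One way to balance districts is to order the blocks, estimate every prefix population, and cut at the desired quantiles. The binary tree mechanism [4, 8] estimates the prefixes with mean squared error $O(\log^3N/\varepsilon^2)$. Harrison and Leeman [10] recently proved a matching bound $\Omega(\log^3(N\varepsilon)/\varepsilon^2)$ for all pure private mechanisms. Our upper bound is far below this barrier because we never estimate all the prefixes.

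Quantiles can also be selected directly by the exponential mechanism [13, 15]; see [11] for recent bounds. Such methods are not linear releases, and they give our $O(1/\varepsilon)$ benchmark. Aamand et al. [1] separate adaptive from non-adaptive quantile estimation in the local model, by a reduction from estimating all prefixes. Our separation needs a different argument.

## 3 Linear releases and ToyDown

### 3.1 Setup and notation

The blocks form the grid graph $V=[S]^2$, where $S$ is a power of two and $N=S^2$. A dataset is a vector $a\in\{1,\dots,B\}^V$. Write $a(U)$ for the population of a set $U$, and $P=a(V)$. As in [6], two datasets are neighbors if one is obtained from the other by moving one person.

Throughout, $k,B\ge2$ are fixed, $N$ is sufficiently large in terms of them, and $N^{-1/8}\le\varepsilon\le1$. Implied constants depend only on $k$ and $B$.

**Definition 1 (Plans, compactness, deviation).** A *plan* is a partition of $V$ into connected districts $D_1,\dots,D_k$. It is *$\lambda$-compact* if at most $\lambda S$ edges leave each district. Its *deviation* is $\max_i|a(D_i)-P/k|$.

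**Definition 2 (Linear release).** A *linear release* draws a matrix $M$ and a noise vector $Z$ from a joint distribution that does not depend on $a$, and publishes $(M,Ma+Z)$.

A *line-drawer* is any randomized algorithm that proposes a plan from a mechanism's output. The pair *achieves* $\Delta$ if, for every dataset, with probability at least $0.9$ the proposal is a $\lambda$-compact plan of deviation at most $\Delta$. Let $\Delta_{\rm lin}(\lambda)$ be the infimum of achievable values over $\varepsilon$-differentially private linear releases. Let $\Delta_{\rm all}(\lambda)$ be the infimum over all $\varepsilon$-differentially private mechanisms.

Linear releases include the noising stage of ToyDown, for any allocation and any hierarchy chosen independently of the data. They also include correlated noise and the exact publication of $P$. Post-processing that does not consult the data, such as enforcing non-negativity or integrality, can be performed by the line-drawer.

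### 3.2 ToyDown error

Given a hierarchy with $d$ levels and an equal budget split, ToyDown adds independent noise $L_h\sim\mathrm{Lap}(2d/\varepsilon)$ to the count of each node $h$. Working downward, it shifts the children of each node equally so that they sum to their parent. Call the output $\alpha$.

For $U\subseteq V$, give each leaf the weight $w_h=1$ if it lies in $U$ and $0$ otherwise. Give every other node the average weight of its children. Write $1$ for the root and $\hat h$ for the parent of $h$. By [6, Theorem 2],
$$E_U:=\alpha(U)-a(U)=w_1L_1+\sum_{h\ne1}(w_h-w_{\hat h})L_h. \tag{1}$$
The fragmentation score is $\mathsf{Frag}(U)=\sum_{h\ne1}(w_h-w_{\hat h})^2$, so
$$\operatorname{Var}(E_U)=\frac{8d^2}{\varepsilon^2}\bigl(w_1^2+\mathsf{Frag}(U)\bigr).$$

### 3.3 The optimal deviation

**Theorem 3 (Privacy, balance, and compactness).** *Under the assumptions of Section 3.1, uniformly for $4\le\lambda\le\sqrt N$,*
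$$\Delta_{\rm lin}(\lambda)=\Theta\!\left(\frac1\varepsilon\sqrt{\log\frac{\log N}{\log\lambda}}\right),\qquad \Delta_{\rm all}(\lambda)=\Theta\!\left(\frac1\varepsilon\right).$$
*The first bound is attained by ToyDown with an equal split on a random four-level hierarchy. Both lower bounds hold when every block has one or two residents.*

Theorem 3 combines Theorems 7 and 8 with Proposition 9. All proofs are in the appendices.

## 4 Homogeneous vs coined hierarchies

In the square homogeneous hierarchies of [6], each unit at level $\ell$ is a square tiled by $n_\ell$ equal squares. Already for three districts and equally populated blocks, every district of the ideal size has a large error.

**Proposition 4 (Homogeneous case).** *On any square homogeneous hierarchy with an equal split, every fixed set $D$ of $(N-1)/3$ blocks has $\operatorname{Var}(E_D)\ge(\ln N)^3/(4\varepsilon^2)$.*

We therefore give up equal sizes. Fix $t_0>1$ and a number of stages $J$, and put
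$$t_j=t_{j-1}^{9/8},\qquad \delta_j=N/t_j^2.$$

**Definition 5 (Coined hierarchy).** A *purse* is a collection of disjoint ordered lists of blocks, called *slots*. For each stage $j\in[J]$ it has $c_j=\lceil\sqrt{t_{j-1}}\,\rceil$ slots of a common length $z_j\in[2\delta_{j-1},4\delta_{j-1}]$. Each slot yields a *coin*: its initial segment of a length chosen independently and uniformly from $\{1,\dots,z_j\}$.

A *coined hierarchy* has four levels: state, counties, tracts, and blocks. Each county contains at most one purse. Its coins are tracts, and the rest of the county is one further tract.

For a target share $\tau\in[0,1]$, define the true and published *deficits*
$$R(U)=\tau P-a(U),\qquad \widehat R(U)=\tau\alpha(V)-\alpha(U).$$

**Algorithm MakeChange.** Start with a set $U$ and a purse disjoint from it. For $j=1,\dots,J$, examine the coins of stage $j$ in a fixed order. Add to $U$ the first coin $C$ with $\widehat R(U\cup C)\in[\delta_j,2\delta_j]$, and fail if there is none.

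**Lemma 6 (Making change).** *Run ToyDown with an equal split on a coined hierarchy with $K$ counties. Suppose that $t_0$ is sufficiently large in terms of $B$, that $\delta_J\ge B$, and that $\sigma\ge\varepsilon^{-1}\sqrt{128(1+K+J)}$. Fix a dataset, a union of counties $U$ with $3\delta_1\le R(U)\le2\delta_0$, and a purse disjoint from $U$. Then MakeChange ends with true deficit in $[\delta_J,2\delta_J]$, except with probability at most*
$$t_0^{-7}+36B\sigma/\delta_J$$
*over the coins and the noise.*

Each coin adds at most one to the fragmentation, while raising the relative deficit to the power $9/8$. The greedy algorithm for Egyptian fractions converges quickly for a similar reason. The main point of the proof is that choosing coins by their noisy values rarely changes which coins are chosen.

**Theorem 7 (Upper bound).** *For $4\le\lambda\le\sqrt N$, ToyDown on a suitable coined hierarchy, with an equal split, achieves deviation $O\bigl(\varepsilon^{-1}\sqrt{\log(\log N/\log\lambda)}\bigr)$. For $\lambda<\log N$, all units of the hierarchy can be taken connected and the plan $4$-compact.*

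For small $\lambda$ the districts are roughly horizontal bands. For large $\lambda$ they are randomly interlocking combs. Each comb samples the whole state, so it starts closer to balance and needs fewer coins.

## 5 The limits of linear releases

**Theorem 8 (Lower bound).** *Let $4\le\lambda\le\sqrt N$. If an $\varepsilon$-differentially private linear release and a line-drawer achieve $\Delta$ on datasets in $\{1,2\}^V$, then*
$$\Delta=\Omega\!\left(\frac1\varepsilon\sqrt{\log\frac{\log N}{\log\lambda}}\right).$$

The proof splits the population into two independent parts. The first keeps the line-drawer uncertain, and the second moves the target. In a linear release, the second part has no effect on the posterior uncertainty about the first.

If a district's population is nevertheless known to within $\Delta$, privacy makes the district a large-margin classifier of the small squares of the grid. The perceptron learns it with $O(1+\varepsilon^2\Delta^2)$ mistakes. We spread these mistakes over scales whose resolution squares at each step. If there are too many scales, then at one of them the district is very close to a member of a short list. That list was fixed before the target moved, so it is unlikely to contain a balanced district.

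Several ingredients are classical. The mistake bound is Novikoff's [14], and indexing hypotheses by their mistakes is familiar from online learning [3]. Deriving Hilbert-space factorizations from private mechanisms is the theme of [9]; our version uses summation by parts, as in the Cramér–Rao inequality.

**Proposition 9 (Unrestricted mechanisms).** *For $\lambda\ge4$, we have $1/(4\varepsilon)\le\Delta_{\rm all}(\lambda)=O(1/\varepsilon)$. The lower bound holds on datasets in $\{1,2\}^V$.*

The upper bound is the standard exponential mechanism for quantiles [13, 15]. We include the calculation for completeness.

## 6 Conclusion

For population balance, the sizes of the units in a hierarchy are a design choice with a large effect. In our model, a varied supply of tract sizes makes ToyDown optimal up to constants among all linear releases, at every level of compactness in Theorem 3.

The theorem does not promise balance for a prescribed plan, and its guarantee is for each dataset over the random choice of hierarchy. It leaves open the dependence on $k$ and $B$, the effect of empty blocks, and the concentrated privacy used in the 2020 production system. The lower bound does not cover data-dependent hierarchies or invariants other than the total population.

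## References

1. A. Aamand, F. Boninsegna, A. Gentle, J. Imola, R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990.
2. J. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. arXiv:2204.08986.
3. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
4. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
5. C. Cianfarani, A. Cohen. Understanding and mitigating the impacts of differentially private census data on state level redistricting. arXiv:2409.06801.
6. A. Cohen, M. Duchin, JN Matthews, B. Suwal. Census TopDown: The impacts of differential privacy on redistricting. FORC 2021. arXiv:2203.05085.
7. R. Cumings-Menon et al. Geographic spines in the 2020 Census Disclosure Avoidance System. arXiv:2203.16654.
8. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
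9. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
10. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
11. J. Imola, F. Boninsegna, H. Keller, A. Aamand, A. Roy Chowdhury, R. Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662.
12. C. Kenny et al. The impact of the U.S. Census Disclosure Avoidance System on redistricting and voting rights analysis. arXiv:2105.14197.
13. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
14. A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
15. A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC 2011.

## A Homogeneous hierarchies

*Proof of Proposition 4.* Let $G_\ell$ be the sum of $w_h(1-w_h)$ over level $\ell$, so that $G_d=0$. The children $h_i$ of a node $h$ at level $\ell$ satisfy
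$$\sum_i(w_{h_i}-w_h)^2=n_\ell\, w_h(1-w_h)-\sum_iw_{h_i}(1-w_{h_i}).$$
Summing gives $\mathsf{Frag}(D)\ge\sum_{\ell<d}(n_\ell-1)G_\ell$.

If $n_\ell>1$, the units at level $\ell$ have $4^i$ blocks for some $i\ge1$. Their weights sum to $|D|/4^i$, whose fractional part $(1-4^{-i})/3$ lies in $[1/4,1/3]$. The function $\{y\}(1-\{y\})$ is subadditive, being an increasing concave function of the distance from $y$ to $\mathbb Z$. Hence $G_\ell\ge3/16$.

By the AM–GM inequality and $e^y-1\ge y^3/6$,
$$\sum_{\ell<d}(n_\ell-1)\ge(d-1)\bigl(N^{1/(d-1)}-1\bigr)\ge\frac{(\ln N)^3}{6d^2}.$$
Multiplying by $\frac3{16}\cdot\frac{8d^2}{\varepsilon^2}$ gives the claim. ∎

## B Coined hierarchies

### B.1 Proof of Lemma 6

We take $t_0$ large enough that $\delta_{j-1}\ge3\delta_j$ for all $j$.

**Errors of fixed sets.** Fix the hierarchy, and let $U'$ be a union of counties and at most $J$ further tracts. The county level contributes at most $K$ to $\mathsf{Frag}(U')$. A partly included county with $r$ of its $n$ tracts in $U'$ contributes $r(1-r/n)\le r$ at the tract level. The block level contributes nothing. By (1), $\widehat R(U')-R(U')$ has mean zero and variance at most
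$$\frac{128}{\varepsilon^2}\bigl((\tau-w_1)^2+K+J\bigr)\le\sigma^2. \tag{2}$$

**The ideal run.** Consider MakeChange with $R$ in place of $\widehat R$. This run depends on the coins but not on the noise. At the start of stage $j$, its deficit $R$ lies in $[3\delta_j,2\delta_{j-1}]$. A coin is accepted when its population lies in $[R-2\delta_j,R-\delta_j]$.

The populations of the initial segments of a slot rise from $0$ to at least $z_j\ge R$, in steps between $1$ and $B$. So at least $\lfloor\delta_j/B\rfloor$ lengths are acceptable. Given the earlier coins, each coin examined is therefore accepted with probability at least
$$p_j=\frac{\delta_j}{2Bz_j}\ge\frac{t_{j-1}^{-1/4}}{8B}.$$
For large $t_0$, the ideal run fails with probability at most $\sum_j\exp(-t_{j-1}^{1/4}/(8B))\le t_0^{-7}$. The expected number of coins it examines at stage $j$ is at most $1/p_j$.

**The actual run.** For a set $U'$ tested by the ideal run at stage $j$, let $\mu$ be the distance from $R(U')$ to $\{\delta_j,2\delta_j\}$. If $|\widehat R(U')-R(U')|<\mu$ at every such test, then by induction the two runs coincide. Given the hierarchy, (2) and Chebyshev's inequality bound the probability of violating this at one test by $\min(1,\sigma^2/\mu^2)$.

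Now average over the length of the coin being tested. This length is independent of the current set and of the event that the coin is examined. The $z_j$ possible values of $R(U')$ are at least $1$ apart. Summing over both sides of both endpoints, the average is at most
$$\frac4{z_j}\sum_{m\ge0}\min\Bigl(1,\frac{\sigma^2}{m^2}\Bigr)\le\frac{4(1+2\sigma)}{z_j}\le\frac{12\sigma}{z_j}.$$
So the runs differ with probability at most
$$\sum_j\frac{12\sigma}{z_jp_j}=\sum_j\frac{24B\sigma}{\delta_j}\le\frac{36B\sigma}{\delta_J}.\qquad∎$$

### B.2 Proof of Theorem 7

**Parameters.** Each of the two constructions below specifies a number $t_*\le N^{1/20}$ and a number of counties $K=O(1)$. Put
$$J_*=\Bigl\lceil\log_{9/8}\frac{\log S}{\log t_*}\Bigr\rceil,\qquad \sigma=\frac{\sqrt{128(1+K+J_*)}}{\varepsilon},\qquad u=10^4kBK^2\sigma.$$
For large $N$ we have $u\le N^{1/4}$, so $S/\sqrt u\ge t_*^{9/8}$. Choose the integer $J\ge1$ for which
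$$t_0:=(S/\sqrt u)^{(8/9)^J}\in[t_*,t_*^{9/8}).$$
Then $J\le J_*$ and $\delta_J=u$.

We will find sets $\emptyset=U_0\subset U_1\subset\dots\subset U_k=V$ such that $U_i$ has deficit in $[0,2u]$ for the target $\tau=i/k$. The districts $U_i\setminus U_{i-1}$ then have deviation at most $2u=O(\sqrt{J_*}/\varepsilon)$.

Each $U_i$ will meet each column in a top segment. The number of edges leaving such a set is at most $S$ plus the total variation of its depth across the columns.

**Bands, for $\lambda<\log N$.** Let $t_*$ be a sufficiently large power of two, depending only on $k$ and $B$. Then $J_*=O(\log\log N)$, which is $O(\log(\log N/\log\lambda))$ in this range.

Cut the right half of the grid into horizontal counties of height $\beta=4S/t_*$. Cut the left half into horizontal counties of height $S/t_*^3$. Thus $K\le2t_*^3$.

Place a purse in each right-hand county. Its stage-$j$ slots are squares of side $s_j=\lceil\sqrt{2\delta_{j-1}}\,\rceil\le2S/t_{j-1}$, ordered row by row from the top. Place all slots side by side along the top of the county. They fit, because $s_j\le\beta/2$ and $\sum_jc_js_j\le8S/\sqrt{t_0}\le S/2$. Every unit is connected.

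A *staircase* is a union of counties consisting of the top $y$ rows on the right and the top $y'$ rows on the left, where $y\le y'\le y+2B\beta\le S$. There are at most $K^2$ staircases.

Fix $\tau=i/k$ with $0<i<k$. We claim that some staircase has deficit in $[\delta_0,5\delta_0/4]$. Let $y$ be the largest multiple of $\beta$ for which the top $y$ full rows have deficit at least $\delta_0$. It exists because $\delta_0\le N/k$. The remaining rows hold at least $N/k$ people, so $S-y\ge S/(kB)\ge2B\beta$. By maximality, the deficit is less than $\delta_0+B\beta S$. Increasing $y'$ from $y$ to $y+2B\beta$ adds at least $B\beta S$ people, in steps of at most $BN/(2t_*^3)\le\delta_0/4$. This proves the claim.

By (2), with probability $1-o(1)$ all published staircase deficits are within $\delta_0/4$ of the truth. The line-drawer picks a staircase with published deficit in $[3\delta_0/4,3\delta_0/2]$. Its true deficit lies in $[\delta_0/2,2\delta_0]$, as Lemma 6 requires. The line-drawer obtains $U_i$ by running MakeChange with the purse directly below the right half of this staircase.

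Apply Lemma 6 to every target and every staircase that satisfies its hypothesis. The probability that any of these runs fails is at most
$$kK^2\bigl(t_*^{-7}+36B\sigma/u\bigr)\le4k/t_*+0.0036<0.05.$$

It remains to check the geometry. The depth of $U_i$ stays between its staircase value $y_i$ and $y_i+2B\beta$; set $y_0=0$ and $y_k=S$. The deficit bounds give $|U_{i+1}\setminus U_i|\ge N/(2kB)$. Hence $y_{i+1}+2B\beta-y_i\ge S/(2kB)$, and so $y_{i+1}>y_i+2B\beta$.

The sets are therefore nested. Each difference contains a full row and meets every column in an interval, so it is connected. At most $S+2B\beta+2\sum_js_j\le2S$ edges leave each $U_i$, so the plan is $4$-compact.

**Combs, for $\log N\le\lambda\le S$.** Take $t_*=\lambda^{1/10}$ and $K=k$. Then $J_*=O(\log(\log N/\log\lambda))$ and $\delta_0\ge N\lambda^{-9/40}$. Put $\eta=\delta_0/(BN)$.

Divide the columns into $q=\lfloor\sqrt\lambda\rfloor$ strips of nearly equal width. Give each strip an independent label $o\in[k]$ with $\mathbb P(o\le i)=i/k-\eta$ for $i<k$. Columns inherit these labels, with one exception. The first $k$ columns of each strip after the first move monotonically, in steps of at most one, from the previous strip's label to its own.

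In a column labeled $o$, county $i$ receives

- row $i$, if $i<o$;
- rows $o$ through $S-k+o$, if $i=o$;
- row $S-k+i$, if $i>o$.

In any two adjacent columns, each county occupies a common row. So the counties are connected.

The starting set for the target $i/k$ is the union of counties $1,\dots,i$. Its population differs by $O(qS)=O(N\lambda^{-1/2})$ from that of the strips with labels at most $i$. The latter has mean $(i/k-\eta)P$ and standard deviation $O(N/\sqrt q)$. Hence, with probability at least $0.99$, all starting deficits equal
$$\eta P+O(N\lambda^{-1/4})=\eta P+o(\delta_0).$$
Since $\eta P\in[\delta_0/B,\delta_0]$ and $\delta_1=o(\delta_0)$, they satisfy the hypothesis of Lemma 6.

The purse for this target lies in county $i+1$. Call a column *eligible* if it lies in a strip labeled $i+1$, and is neither among the first $k+1$ columns nor the last column of that strip. With probability $1-o(1)$, every target has at least $S/(8k)$ eligible columns. (Otherwise we omit the purses and count a failure.)

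Each slot takes $z_j=\lceil2\delta_{j-1}\rceil$ blocks from successive eligible columns. It uses rows $i+1$ through $S-k+i$, ordered column by column from the top. Starting each slot in a new column requires at most
$$\sum_jc_j\bigl(8S/t_{j-1}^2+1\bigr)=O\bigl(St_0^{-3/2}+\sqrt S\bigr)=o(S)$$
columns, so the purse fits. Conditional on the labels, Lemma 6 shows that all $k-1$ runs succeed with probability at least $0.99$.

Suppose that a column is changed by the run for target $i/k$. In that column and in its neighbors, each district $i'\le i$ still contains row $i'$, and each district $i'>i$ still contains row $S-k+i'$. Every district still meets each column in an interval, so the districts remain connected.

The starting depth function has total variation at most $qS$. Each coin adds at most $2S$ for each strip that it meets. So each district has at most $2(1+q+2qJ)S$ cut edges. This is at most $\lambda S$, because $J=O(\log\log N)=o(\sqrt\lambda)$. ∎

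## C Proof of Theorem 8

We may assume that $\Delta\le\sqrt N$. On data in $\{1,2\}^V$, every district of a plan with deviation at most $\Delta$ then has at least $N/(4k)$ blocks.

For a power of two $m\le S$, divide the grid into $m^2$ equal *$m$-squares*. Let $g$ be the least power of two exceeding $36k\lambda$. Set $m_j=g^{2^{j+2}}$ for $j\ge1$, so that $m_1=g^8$ and $m_{j+1}=m_j^2$. Let $I$ be the number of indices $j$ with $m_j\le N^{1/8}$. Then
$$I\ge\log_2\frac{\log N}{\log g}-6.$$
We will prove that
$$I\le6144\,(1+\varepsilon^2\Delta^2). \tag{3}$$
Since $\log g=O(\log\lambda)$, and $\varepsilon\Delta\ge1/4$ by Proposition 9, this implies the theorem. Suppose for contradiction that (3) fails.

### C.1 Compact districts at coarse resolution

Call a square *pure* for $D$ if it lies inside $D$ or is disjoint from $D$, and *mixed* otherwise.

**Lemma 10.** *Let $D$ be a district of a $\lambda$-compact plan whose districts all have at least $N/(4k)$ blocks. For $m\ge g$, the mixed $m$-squares cover at most $9\lambda N/m$ blocks. Consequently, $D$ contains a $g$-square.*

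*Proof.* Let $Q$ be a mixed square of side $s=S/m$. The blocks within $\ell_\infty$-distance $s$ of $Q$ number at most $9N/m^2<N/(4k)$. So both $D$ and some other district contain a path from $Q$ to the outside of this neighborhood.

For each $i\in[s]$, the blocks at distance exactly $i$ from $Q$ form a cycle or a path. Both districts meet it, so it contains a cut edge of $D$. Thus the neighborhood contains at least $s$ cut edges of $D$.

An edge lies in at most nine such neighborhoods. So there are at most $9\lambda S/s=9\lambda m$ mixed squares, which proves the first claim. The second follows from $9\lambda N/g<N/(4k)$. ∎

### C.2 The random population

Call the $m_I$-squares *cells*. There are $T=m_I^2\le N^{1/4}$ of them, each with $4\kappa$ blocks, where $\kappa=N/(4T)$. In each cell, designate $\kappa$ *test* blocks, $\kappa$ *reservoir* blocks, and $2\kappa$ *free* blocks. Fix an order on all blocks.

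Start with one person per block, and add two independent populations.

- Draw $x$ uniformly from $\{0,\dots,\kappa\}^T$. Add one person to each of the first $x_Q$ test blocks of each cell $Q$. Add one person to each of the first $T\kappa-\sum_Qx_Q$ reservoir blocks of the grid. Call the resulting dataset $b(x)$.
- Draw $y$ uniformly from $\{0,\dots,F\}^{g^2}$, where $F=N/(2g^2)$. Add one person to each of the first $y_C$ free blocks of each $g$-square $C$. Call this addition $f(y)$.

The dataset is $a=b(x)+f(y)\in\{1,2\}^V$. Its total $P$ does not depend on $x$. Raising $x_Q$ by one moves one person from the last doubly occupied reservoir block into $Q$.

Let $Y=(M,Mb(x)+Z)$. By linearity, the actual release is a function of $(Y,y)$. Moreover, **$y$ is independent of $(x,Y)$**.

Fix the line-drawer's randomness so that the success event $\mathcal S$ still has probability at least $0.9$ over the random data and the release. The proposed plan is now a function of $(Y,y)$.

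Let $\nu$ be the conditional law of $x$ given $Y$, which is also its law given $(Y,y)$. Privacy and the uniform prior imply that, almost surely,
$$e^{-\varepsilon}\le\nu(x+e_Q)/\nu(x)\le e^{\varepsilon}\qquad\text{whenever }x_Q<\kappa. \tag{4}$$

Let $\mathcal G$ be the event that both
$$\mathbb P(\mathcal S\mid Y,y)\ge\tfrac12\qquad\text{and}\qquad\nu\bigl(\text{some }x_Q\in\{0,\kappa\}\bigr)\le\varepsilon^2/16.$$
By Markov's inequality, the first condition fails with probability at most $0.2$. The second fails with probability at most $32T/(\varepsilon^2\kappa)\le128N^{-1/4}\le0.1$. Hence
$$\mathbb P(\mathcal S\cap\mathcal G)\ge0.6. \tag{5}$$

### C.3 Accuracy gives a margin

Extend $\nu$ by zero outside its box. For each cell $Q$, define
$$\xi_Q(x)=\frac{\nu(x-e_Q)}{\nu(x)}-\mathbf 1[x_Q<\kappa],\qquad \phi_Q=\Bigl(\frac{\xi_Q}{2\varepsilon},\,1\Bigr)\in L^2(\nu)\oplus\mathbb R.$$
These vectors depend only on $Y$.

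**Lemma 11.** *On $\mathcal G$, let $D$ be the first district of the proposed plan. Every cell satisfies $\|\phi_Q\|^2\le2$. There is a vector $\zeta$ with $\|\zeta\|^2\le9(1+\varepsilon^2\Delta^2)$ such that*
$$\langle\zeta,\phi_Q\rangle\ge\tfrac3{16}\ \text{ if }Q\subseteq D,\qquad \langle\zeta,\phi_Q\rangle\le-\tfrac3{16}\ \text{ if }Q\cap D=\emptyset.$$

*Proof.* By (4), $|\xi_Q|\le(e-1)\varepsilon$ when $0<x_Q<\kappa$, and $|\xi_Q|\le e$ otherwise. So on $\mathcal G$,
$$\|\xi_Q\|^2\le(e-1)^2\varepsilon^2+e^2\varepsilon^2/16\le4\varepsilon^2,$$
which gives $\|\phi_Q\|^2\le2$.

With $(Y,y)$ and hence $D$ fixed, regard $X(x)=a(D)-P/k$ as a function of $x$. On $\mathcal G$ we have $\nu(|X|\le\Delta)\ge1/2$. Let $\psi$ clip a real number to $[-\Delta-1,\Delta+1]$. Summation by parts gives
$$\langle\psi(X),\xi_Q\rangle=\sum_{x:\,x_Q<\kappa}\nu(x)\bigl[\psi(X(x+e_Q))-\psi(X(x))\bigr]. \tag{6}$$

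Let $\rho(x)\in\{0,1\}$ indicate whether the last doubly occupied reservoir block lies in $D$, with $\rho(x)=0$ if there is no such block. For a pure cell, put $\iota=\mathbf 1[Q\subseteq D]$. Then $X(x+e_Q)=X(x)+\iota-\rho(x)$. Define
$$\theta_\iota=\mathbb E_\nu\bigl[\psi(X+\iota-\rho)-\psi(X)\bigr],\qquad\iota\in\{0,1\}.$$
The integrand has absolute value at most $1$. So $|\theta_\iota|\le1$, and (6) differs from $\theta_\iota$ by at most $\nu(x_Q=\kappa)\le1/16$.

Since $\psi$ is nondecreasing and is the identity on $[-\Delta-1,\Delta+1]$,
$$\theta_1-\theta_0\ge\nu(|X|\le\Delta)\ge\tfrac12.$$
Therefore $\zeta=\bigl(2\varepsilon\psi(X),\,-(\theta_0+\theta_1)/2\bigr)$ has the stated margins. Finally, $\|\zeta\|^2\le4\varepsilon^2(\Delta+1)^2+1\le9(1+\varepsilon^2\Delta^2)$. ∎

### C.4 A margin gives a short list

For an $m_j$-square $Q$, let $\phi_Q$ denote the vector of its top-left cell. If $Q$ is pure, let $\chi_Q=1$ when $Q\subseteq D$ and $\chi_Q=-1$ otherwise.

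On $\mathcal G$, run the perceptron in stages $j=1,\dots,I$, starting from $v=0$. During stage $j$, as long as some pure $m_j$-square has $\chi_Q\langle v,\phi_Q\rangle\le0$, replace $v$ by $v+\chi_Q\phi_Q$.

After $r$ updates in total, Lemma 11 gives $\langle v,\zeta\rangle\ge3r/16$ and $\|v\|^2\le2r$. By Cauchy–Schwarz, the process terminates with
$$r\le512(1+\varepsilon^2\Delta^2)<I/12.$$

Let $r_i$ be the number of updates in stage $i$, and put $\gamma_j=\sum_{i\le j}2^{i-j}r_i$. Then $\sum_j\gamma_j\le2r<I/6$. So some $j$ has $\gamma_j\le1/6$.

Record each update as a symbol $(i,Q,\chi_Q)$, and give this symbol weight $m_i^{-3}$. Give a string of symbols the product of their weights. All possible symbols together have weight at most $\sum_i2/m_i\le1/2$. So all finite strings together have weight at most $2$.

Since $m_i=m_j^{2^{i-j}}$, the record through stage $j$ has weight
$$m_j^{-3\gamma_j}\ge m_j^{-1/2}.$$
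At most $2\sqrt{m_j}$ strings have this much weight.

Given $Y$, each such string determines a vector $v$. It therefore determines a set $W$, the union of the $m_j$-squares with $\langle v,\phi_Q\rangle>0$. Let $\mathcal W_j(Y)$ be the collection of those sets $W$ that contain a $g$-square. This collection depends only on $Y$, and $|\mathcal W_j(Y)|\le2\sqrt{m_j}$.

For the actual record, $W$ agrees with $D$ on every pure $m_j$-square. By Lemma 10, it contains a $g$-square and satisfies $|W\triangle D|\le9\lambda N/m_j$. Thus, on $\mathcal S\cap\mathcal G$, there are $j\le I$ and $W\in\mathcal W_j(Y)$ with
$$|a(W)-P/k|\le\Delta+\frac{18\lambda N}{m_j}\le\frac{19\lambda N}{m_j}. \tag{7}$$

### C.5 A short list misses the target

Condition on $(x,Y)$. This fixes the lists and leaves $y$ uniform. Fix $W\in\mathcal W_j(Y)$ and a $g$-square $C\subseteq W$.

Given the other coordinates of $y$, the quantity $a(W)-P/k$ is affine in $y_C$, with slope $1-1/k\ge1/2$. So at most $77\lambda N/m_j$ values of $y_C$ satisfy (7). The probability of (7) for this $W$ is therefore at most $154\lambda g^2/m_j$.

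A union bound now gives
$$\mathbb P(\mathcal S\cap\mathcal G)\le\sum_{j\le I}\frac{308\lambda g^2}{\sqrt{m_j}}\le\frac{616\lambda}{g^2}<0.1,$$
because $g>72\lambda$. This contradicts (5), and proves (3). ∎

## D Proof of Proposition 9

**Upper bound.** Put $\gamma=\varepsilon/(2k)$. For each target $i/k$ with $0<i<k$, select a row-by-row prefix $U_i$ with probability proportional to $e^{-\gamma|R(U_i)|}$. Moving one person changes $R$ by at most one, so these selections together are $\varepsilon$-differentially private [13].

Consecutive prefixes have deficits that differ by between $1$ and $B$. The prefixes with $|R|>t$ therefore have total weight at most $4e^{-\gamma t}/\gamma$. At least $1/\gamma$ prefixes have $|R|\le2B/\gamma$, so the normalizing constant is at least $e^{-2B}/\gamma$. Hence $\mathbb P(|R(U_i)|>t)\le4e^{2B-\gamma t}$.

With probability at least $0.9$, all deficits are thus $O(1/\varepsilon)$ in absolute value. The successive differences are then intervals in the row-by-row order, each containing a full row. They are connected and have at most $2S+2$ cut edges each.

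**Lower bound.** Suppose that $\Delta<1/(4\varepsilon)$, and put $t=\lfloor2\Delta\rfloor+1\le3/(2\varepsilon)$. Let $a=\mathbf 1+\mathbf 1_A$, where $A$ is a uniformly random set of $N/2$ blocks.

Condition on the proposed plan, and let its first district $D$ have $n$ blocks. Success requires $N/(4k)\le n\le N-N/(4k)$. It also requires $|A\cap D|$ to lie in a set $\mathcal I$ of at most $t$ consecutive integers, determined by the plan.

Let $\pi$ and $\pi'$ be the prior and posterior laws of $|A\cap D|$. Uniform choices of $A$ at consecutive values of $|A\cap D|$ can be coupled to differ by one move. So $\pi'(j)/\pi(j)$ changes by a factor of at most $e^\varepsilon$ per step.

The prior is symmetric about $n/2$, and
$$\frac{\pi(j+1)}{\pi(j)}=\frac{(n-j)(N/2-j)}{(j+1)(N/2-n+j+1)}.$$
This ratio decreases in $j$, and it is at least $1-O(t/N)$ for $j\le n/2+2t$ in the support of $\pi$.

Suppose that $\min\mathcal I\le n/2$; otherwise we shift in the opposite direction. Since $t^2=o(N)$,
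$$\pi'(\mathcal I+t)\ge(1-o(1))\,e^{-3/2}\,\pi'(\mathcal I)\ge\pi'(\mathcal I)/5.$$
The sets $\mathcal I$ and $\mathcal I+t$ are disjoint, so $\pi'(\mathcal I)\le5/6$. This holds for every plan that could succeed, so the overall success probability is less than $0.9$. ∎
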